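# The Cost of Partially-Referenced Vertices in Distance Geometry: A Tight Bound under SETH and a Faster Method for Molecular Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branch-and-prune solves a discretizable distance geometry problem by exploring a binary tree that branches at the partially-referenced vertices of a vertex order. This is why MIN REVORDER asks for an order with few such vertices. We study whether the resulting exponential cost belongs to the problem or only to the algorithm. In every fixed dimension $K\ge2$, we prove that instances with $n$ vertices cannot be solved in time $(2-\varepsilon)^n$, up to polynomial factors, unless the strong exponential time hypothesis (SETH) fails. This holds even if the squared distances are integers written in unary. Under SETH, the factor 2 paid for each partially-referenced vertex therefore cannot be lowered. In contrast, when the discretization edges form a $K$-tree, we give an algorithm that uses $O((2-\varepsilon)^n)$ real arithmetic operations, for some small $\varepsilon>0$ depending on $K$. It covers all instances of the discretizable molecular distance geometry problem and all connected instances on the line. It needs no genericity assumption, and it extends to a bounded number of interval pruning distances per vertex.

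**Key words.** Vertex ordering, Distance geometry, Branch-and-prune, Exact exponential algorithms, Linkages.

## 1. Introduction

Consider a surveyor who must redraw a map of markers from a notebook of tape measurements. She places the markers one at a time. A marker measured from three non-aligned markers already on the map has at most one position. A marker measured from only two usually has two, and a wrong choice may be discovered much later. With $\Delta$ markers of the second kind, she may have to try $2^\Delta$ maps. She can look for an order that makes $\Delta$ small, but once the order is chosen, must she really try them all?

Consider next a chemist who rebuilds a chain of atoms, each measured from the three atoms just before it. He also faces two choices per atom. However, he can list the shapes of the end of the chain without knowing the shape of its beginning. The surveyor cannot, because the distance between two of her reference markers may depend on all her earlier choices.

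We show that this difference matters. Under a standard complexity hypothesis, the surveyor cannot improve exponentially on exhaustive search, whereas the chemist can.

### 1.1. Formal definition of the problem and notations

The dimension $K\ge1$ is fixed throughout. Let $G=(V,E)$ be a simple graph with $n$ vertices and positive edge lengths $d_{uv}$. A *realization* is a map $x:V\to\mathbb R^K$, not necessarily injective, with $\|x_u-x_v\|=d_{uv}$ for all $\{u,v\}\in E$.

We use the vocabulary of Omer and Mucherino [21].

- Given a vertex order $\sigma$, the *references* of $v$ are its neighbors that precede it.
- The order is a *discretization order* if its first $K$ vertices form a clique, called the *initial clique*, and every later vertex has at least $K$ references.
- A later vertex is *partially-referenced* if it has exactly $K$ references, and *fully-referenced* otherwise.

The number of partially-referenced vertices is denoted by $\Delta(\sigma)$. Minimizing it is the case $(L,U)=(K,K+1)$ of MIN REVORDER, also known as MIN DOUBLE.

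**Definition 1.1** (Discretizable distance geometry problem, DDGP). The input consists of $G$, $d$, a discretization order $\sigma$ and, for each non-initial vertex $v$, a set $B_v$ of $K$ references called its *base*. It is promised that $B_v$ is affinely independent in every realization of the subgraph induced by the vertices preceding $v$. The question is whether $G$ has a realization.

The instance is *regular* if, in addition, the references of each fully-referenced vertex $v$ affinely span $\mathbb R^K$ in every such realization.

The edges of the initial clique, and those joining a vertex to its base, are the *discretization edges*. The others are the *pruning edges*.

**Definition 1.2** (Tree-like instances). An instance is *tree-like* if any two vertices of a base are joined by a discretization edge. In other words, the discretization edges form a $K$-tree built along $\sigma$.

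As usual in this area, our upper bounds count arithmetic operations, square roots and comparisons on real numbers. The notation $O^*$ hides factors polynomial in $n$.

SETH [10] states that for every $\varepsilon>0$ there is a $q$ such that satisfiability of $q$-CNF formulas on $N$ variables cannot be decided in time $O((2-\varepsilon)^N)$. Our reduction is an ordinary polynomial-time computation on integers. The lower bound thus holds in whichever model SETH is assumed, the bit model or the real model. When we call it tight, we compare the two bounds in the real model.

### 1.2. State of the art and contribution statement

The branch-and-prune algorithm (BP) of [16] solves the DDGP [19] in time $O^*(2^n)$, and solves regular instances in time $O^*(2^{\Delta(\sigma)})$. The second bound motivates the exact methods for minimizing $\Delta(\sigma)$ in [18, 20, 21].

The size of the BP tree is understood for certain pruning patterns [17], and for generic data when the bases are cliques [23]. For molecular instances, the search has been accelerated by splitting the chain [5], by exploiting symmetries [7] and by reordering the pruning edges [24]. To our knowledge, none of these methods lowers the base 2 in the worst case. On the other side, the NP-hardness proofs of [15, 19, 22] do not determine the base. The proof in [15] starts from Subset Sum, which can be solved in time $O^*(2^{n/2})$ [8].

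We prove two results.

1. For $K\ge2$ and under SETH, the base 2 is optimal, both as a function of $n$ and as a function of $\Delta(\sigma)$. This holds for regular instances with unary squared lengths and at most $K+2$ references per vertex (Theorem 4.2 and Corollary 4.1).
2. For tree-like instances, the base 2 in $2^n$ is not optimal, whatever the number of exact pruning distances (Theorem 5.1).

The difficulty in the first result is that a formula with $N$ variables must be encoded with only $(1+\delta)N$ vertices. One vertex is spent on each variable, so we cannot afford even one more per clause. We therefore verify many clauses with each arithmetic operation, using the Chinese remainder theorem. This use of remainders is inspired by Chen's reduction for orthogonal vectors [3]. The operations are then performed by classical linkages, namely parallelograms and Peaucellier's inversor, as in the universality theorems of Kempe and of Kapovich and Millson [12, 13]. Unwanted configurations are removed by tethers, an idea found in King's work [14].

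The second result combines a splitting of the instance with multilevel range searching [1] and Clarkson's random sampling [4]. The number of levels grows with $n$, and our analysis is in the spirit of those of [2, 9] for coordinatewise comparisons.

Section 2 recalls BP and its applications. Section 3 reduces satisfiability to short arithmetic programs, and Section 4 turns these programs into DDGP instances. Section 5 presents the faster algorithm. Apart from textbook facts, the only external result we use is the sparsification lemma, stated in Section 4.4.

## 2. Branch-and-prune and its applications

### 2.1. General discretization orders

BP fixes a realization of the initial clique and extends it along $\sigma$ in all possible ways, discarding a branch as soon as an edge is violated. The same principle underlies the localization of sensor networks by sweeps [6], where the references of a sensor need not be adjacent to each other.

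**Proposition 2.1.** *BP lists all realizations extending that of the initial clique in time $O^*(2^n)$, and in time $O^*(2^{\Delta(\sigma)})$ if the instance is regular.*

*Proof.* Subtracting one sphere equation for $x_v$ from the others gives linear equations. Those given by the base define a line, which meets a sphere in at most two points. If the references affinely span $\mathbb R^K$, the linear equations have at most one solution. ∎

### 2.2. Molecular orders

In the discretizable molecular distance geometry problem (DMDGP) [15], each base consists of the $K$ immediate predecessors of the vertex. Protein backbones are modeled in this way with $K=3$. All these instances are tree-like. For $K=1$, every connected graph has a discretization order, and every instance is tree-like.

Experimental pruning distances are often known only approximately. In Section 5 we therefore allow a pruning edge to be an *interval edge*, with the constraint $\underline d_{uv}\le\|x_u-x_v\|\le\overline d_{uv}$ for given nonnegative bounds. Discretization edges remain exact.

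## 3. From satisfiability to short arithmetic programs

**Definition 3.1.** An *arithmetic program* is a sequence of operations $+,-,\times$. Each operand is an input, a rational constant or an earlier result. The last result is the *output*. The *height* of a constant $u/v$ in lowest terms is $\max(|u|,|v|)$.

We will use inputs that carry $b$ bits each. The point of the next statement is that, for large $b$, the number of operations is a small fraction of $N$.

**Proposition 3.1.** *Fix positive integers $q,D,b$ and a set $\Lambda$ of $2^b$ integers. Let $\varphi$ be a $q$-CNF formula on $N$ variables, each occurring in at most $D$ clauses. One can compute in polynomial time an arithmetic program with*

- *$N/b+o(N)$ inputs,*
- *at most $(3q+1)N/b+o(N)$ operations, and*
- *constants of height $N^{O(1)}$,*

*such that $\varphi$ is satisfiable if and only if the output is zero for some choice of the inputs in $\Lambda$. The hidden constants may depend on $q,D,b,\Lambda$.*

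*Proof.* We may assume that no clause is empty, so there are at most $DN$ clauses. By repeating literals, we give every clause exactly $q$ *slots*.

*Words, blocks and types.* After adding dummy variables, split the variables into $t=\lceil N/b\rceil$ *words* of $b$ variables. Fix a bijection between $\Lambda$ and $\{0,1\}^b$, and encode the assignment of word $i$ by an input $\xi_i\in\Lambda$. Let $m=\lceil N^{1/(q+1)}\rceil$, and split the words into at most $m$ *blocks* of at most $\lceil t/m\rceil$ words.

For a clause $C$, let $w(C,j)$ and $\beta(C,j)$ be the word and the block of the variable in slot $j$. The *type* of $C$ records, for each slot, the block, the position of the variable in its word, and the sign of the literal. There are at most $(2bm)^q=o(N)$ types.

For each position and sign, interpolation gives a rational polynomial that equals 1 on the elements of $\Lambda$ falsifying the literal, and 0 on the others. Multiply these $2b$ polynomials by a common positive integer that clears their denominators. Taking the product over the slots of $C$, we obtain $f_C\in\mathbb Z[X_1,\dots,X_q]$ and a positive integer constant $A$ with

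$$
f_C(\xi_{w(C,1)},\dots,\xi_{w(C,q)})=
\begin{cases}A&\text{if }C\text{ is violated},\\0&\text{otherwise.}\end{cases}
$$

The polynomial $f_C$ belongs to a fixed finite set and depends only on the type of $C$.

*Moduli.* Two clauses *conflict* if they have the same block in some slot $j$. Each block meets $O(N/m)$ clauses, so a greedy coloring with $O(N/m)$ colors separates all conflicting clauses. Use as colors the smallest primes larger than $ADN$. They are bounded by $N^{O(1)}$. Let $p_C$ be the color of $C$, and set

$$
P_{i,j}=\prod_{C:\,w(C,j)=i}p_C,\qquad \Pi_{\beta,j}=\prod_{i\in\beta}P_{i,j}.
$$

The first product has at most $bD$ factors, so $P_{i,j}\le N^{O(1)}$. By the choice of the coloring, the factors $P_{i,j}$ of $\Pi_{\beta,j}$ are pairwise coprime.

For $i\in\beta$, let $u_{i,j}\in\{0,\dots,P_{i,j}-1\}$ be the inverse of $\Pi_{\beta,j}/P_{i,j}$ modulo $P_{i,j}$. Then

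$$
X_{\beta,j}=\Pi_{\beta,j}\sum_{i\in\beta}\frac{u_{i,j}}{P_{i,j}}\,\xi_i \tag{3.1}
$$

is an integer congruent to $\xi_i$ modulo $P_{i,j}$ for every $i\in\beta$. In particular, $X_{\beta(C,j),j}\equiv\xi_{w(C,j)}\pmod{p_C}$ for all $C$ and $j$.

*One test for all clauses.* Define

$$
S=\sum_C\frac{f_C\big(X_{\beta(C,1),1},\dots,X_{\beta(C,q),q}\big)}{p_C}. \tag{3.2}
$$

By the congruences above, $S$ differs by an integer from $\sum_{C\text{ violated}}A/p_C$. This last sum lies in $[0,1)$, and it vanishes only if no clause is violated. Hence the assignment satisfies $\varphi$ if and only if $S$ is an integer.

We have $|X_{\beta,j}|\le N^{O(N/m)}$, and the $f_C$ have bounded degrees and coefficients. We can thus compute $\ell=O((N/m)\log N)=o(N)$ such that $|S|<2^\ell$ for all assignments. Add $\ell+1$ inputs, and convert them into bits $z_0,\dots,z_\ell$ with a fixed polynomial mapping $\Lambda$ onto $\{0,1\}$. The output of the program is

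$$
S-\Big(\sum_{l<\ell}2^lz_l-2^\ell z_\ell\Big).
$$

The bracket ranges over all integers in $[-2^\ell,2^\ell)$. So the output can be made zero exactly when $S$ is an integer.

*Number of operations.* We compute (3.1) by forming the sum and then multiplying by the $P_{i,j}$ one at a time. This takes at most $3qt$ operations in total.

In (3.2), clauses of the same type have the same numerator. We evaluate it once, in $O(1)$ operations, and multiply it by the sum of $1/p_C$ over the type. To obtain that sum, divide the clauses of the type into batches of $bD$, with at most one smaller batch. The sum over a batch is a constant of height $N^{O(1)}$. There are at most $t+o(N)$ batches overall, and each costs at most one addition.

Finally, the bits and the bracket are computed in $O(\ell)$ operations by Horner's rule, with constants of bounded height. ∎

## 4. From arithmetic programs to discretization orders

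We first work in the plane, identified with $\mathbb C$. A point is *rational* if it belongs to $\mathbb Q(\mathrm i)$.

### 4.1. Preliminary definitions

Let $a_1,a_2,a_3$ be non-collinear rational points, and let $a_3^*$ be the mirror image of $a_3$ in the line $a_1a_2$. For $(z_1,z_2)$ near $(a_1,a_2)$, consider the circles centered at $z_1$ and $z_2$ with radii $|a_3-a_1|$ and $|a_3-a_2|$. They meet in two points that vary continuously, one near $a_3$ and one near $a_3^*$. The *step* with parameters $(a_1,a_2,a_3)$ returns the first.

**Definition 4.1.** A *construction* is a finite sequence of points, each with a rational *nominal position*. Each point is one of the following:

- an input, which may vary near its nominal position;
- a point fixed at its nominal position;
- the result of a step applied to two earlier points, where the parameters are the nominal positions of the three points.

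A function is *constructible at* $a$ if it agrees near $a$ with the last point of a construction whose inputs have nominal positions $a$.

By continuity, compositions of constructible functions are constructible.

**Proposition 4.1.**

*(a) The functions $z_1+z_2$ and $z_1-z_2$ are constructible at every pair of rational points.*

*(b) The function $2/\bar z$ is constructible at every rational $a\ne0$ with $|a|^2\ne2$.*

*(c) Some function constructible at $(0,0)$ equals $xy$ for real $x,y$ near zero.*

*Proof.* (a) We first construct $T(z_1,z_2,z_3)=z_1+z_2-z_3$ at $(a_1,a_2,a_3)$, assuming $a_3\notin\{a_1,a_2\}$. Choose a rational point $e$ off the line $a_3a_1$. Then choose a rational point $e'$ off the line $a_3a_2$, such that neither $e'-a_3$ nor $a_2-e'$ is parallel to $e-a_3$ or to $a_1-e$. This excludes only finitely many lines.

Two steps, with nominal results $e$ and $e'$, give paths $p_0=z_3,p_1,p_2=z_1$ and $p'_0=z_3,p'_1,p'_2=z_2$ whose segments have constant lengths. Put $g_{jl}=p_j+p'_l-z_3$. The points $g_{j0}$ and $g_{0l}$ are already available. For $j,l\in\{1,2\}$, the vectors

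$$
g_{jl}-g_{j-1,l}=p_j-p_{j-1},\qquad g_{jl}-g_{j,l-1}=p'_l-p'_{l-1}
$$

have constant lengths, and their nominal values are not parallel. So $g_{jl}$ is obtained from $g_{j-1,l}$ and $g_{j,l-1}$ by a step. Four such steps give $g_{22}=T$.

Translation by a rational $c\ne0$ is now constructible, as $T(z,c+c',c')$ with $c'$ different from the nominal position of $z$. For all but finitely many rational $c$, we can then use

$$
z_1+z_2=T(z_1,z_2,c)+c,\qquad z_1-z_2=T(z_1+c,c,z_2)-2c.
$$

(b) Let $a'=2/\bar a$. This is a positive multiple of $a$, different from $a$. Construct two points $e_+,e_-$ from $0$ and $z$, with nominal positions $(a+a')/2\pm\mathrm ia$. Construct $z'$ from $e_+$ and $e_-$, with nominal position $a'$. The three triples of parameters are non-collinear.

For $z$ near $a$, we have $|e_\pm|=R$ and $|e_\pm-z|=|e_\pm-z'|=R'$, where the constants satisfy $R^2-R'^2=a'\bar a=2$. Thus $0,z,z'$ lie on the perpendicular bisector of $e_+e_-$. The distinct points $z,z'$ are the intersections of this line with the circle of center $e_+$ and radius $R'$. Computing the power of $0$ with respect to this circle gives $z'\bar z=2$.

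(c) For real $x$ near zero, let

$$
s(x)=\frac2{1-x}+\frac2{1+x}=\frac4{1-x^2},\qquad\text{so that}\qquad \frac{x^2}2=\frac12-\frac2{s(x)}.
$$

This uses (a), and (b) at the points 1 and 4. Finally, $xy=(x+y)^2/2-x^2/2-y^2/2$. ∎

### 4.2. Encoding a construction in a graph

Our planar instances begin with a triangle, the *frame*, whose lengths are those of three non-collinear rational points $o_1,o_2,o_3$. Up to an isometry, every realization puts the frame at these points, and we always assume that it does. An *anchor at* $a$ is a new vertex joined to the frame with lengths $|a-o_1|,|a-o_2|,|a-o_3|$. Its only possible position is $a$.

To encode a construction, we take existing vertices as its inputs and append one anchor for each fixed point. For a step with parameters $(a_1,a_2,a_3)$, we choose a rational $\rho$ with $0<4\rho<|a_3-a_3^*|$ and append three vertices:

1. a *result* $w$, joined to the two operands with lengths $|a_3-a_1|$ and $|a_3-a_2|$;
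2. an anchor $o$ at $a_3+\rho$;
3. a *tether*, joined to $w$ and to $o$ by edges of length $\rho$.

All squared lengths are rational. Two inputs with the same nominal position may be the same vertex, since they are never the two operands of a step.

**Proposition 4.2.** *If the input vertices lie in a sufficiently small neighborhood of their nominal positions, then the following hold.*

*(a) The encoding can be realized, and every realization puts each result at the point prescribed by the construction.*

*(b) In every realization of an initial segment of the encoding, the next vertex is an anchor or has two references at distinct positions. Moreover, no result already placed is collinear with its two references.*

*Proof.* Choose the neighborhood so that, at each step of the construction, the two circles have distinct centers and meet in two points, within $\rho/2$ of $a_3$ and $a_3^*$ respectively. Neither point is then on the line through the centers.

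We argue by induction on the steps. If the operands are correctly placed, then $w$ is at one of these two points. At the first, $\rho/2\le|x_w-x_o|\le3\rho/2$, so the tether can be placed. At the second, $|x_w-x_o|>4\rho-\rho-\rho/2>2\rho$, so it cannot. In both cases $x_w\ne x_o$. ∎

### 4.3. Encoding a program

**Proposition 4.3.** *Let $K\ge2$. There is a constant $c_K$ such that, for every $b\ge1$, some set $\Lambda$ of $2^b$ integers has the following property. Given a program with $s$ inputs, $g$ operations and constants of height at most an integer $H\ge1$, one can compute in polynomial time a regular DDGP instance that*

- *has at most $bs+c_K(s+g+1)$ vertices, each with at most $K+2$ references;*
- *has integer squared lengths bounded by $O(H^2)$;*
- *is realizable if and only if the output is zero for some inputs in $\Lambda$.*

*The constant in $O(H^2)$ may depend on $b$, but $c_K$ does not.*

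*Proof.* We first treat $K=2$. Fix four constructions: sum, difference and product at $(0,0)$, and $z\mapsto2/\bar z-\mathrm i$ at $2\mathrm i$. Fix a rational $\eta\in(0,1/2]$ such that Proposition 4.2 applies to the first three on $[-\eta,\eta]^2$. Choose the frame off the real axis, avoiding $\mathrm i$, $2\mathrm i$ and the finitely many anchor positions of the four encodings. All lengths below are then positive.

*Operations.* A *register* is a pair of vertices at real positions $(x,y)$ with $|x|\le\eta$ and $0<y\le\eta$. Its value is $x/y$. A constant $u/v$ with $v>0$ is represented by anchors at $\eta u/H$ and $\eta v/H$. Operations follow the rules for fractions:

$$
(x,y)\pm(x',y')=(xy'\pm x'y,\ yy'),\qquad (x,y)\times(x',y')=(xx',\ yy').
$$

Each uses at most four of the fixed constructions. All their results are real and have absolute value at most $2\eta^2\le\eta$. So the constructions remain within their neighborhoods, and the outcome is again a register.

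*Inputs.* Let $\zeta=e^{\mathrm i\theta}$ be a rational point of the unit circle with $\theta>0$ small. Such points exist arbitrarily close to 1. For each input we append a *fan*, made of an anchor at $\mathrm i$ called its *center*, an anchor $v_0$ at $2\mathrm i$, and vertices $v_1,\dots,v_b$. The vertex $v_j$ is joined to the center with length 1, and to $v_{j-1}$ with length $|\zeta^{2^{j-1}}-1|$.

Thus $v_j$ is obtained by rotating $v_{j-1}$ about the center through the angle $\pm2^{j-1}\theta$. The possible positions of $v_b$ are the points $z=\mathrm i(1+\zeta^{-h})$, where $h$ ranges over the $2^b$ odd integers with $|h|<2^b$. For these points,

$$
\frac2{\bar z}-\mathrm i=\frac{\sin h\theta}{1+\cos h\theta}=\tan\frac{h\theta}2=:y_h\in\mathbb Q.
$$

Take $\theta$ so small that $2^b\theta<\pi$, all $|y_h|\le\eta$, and Proposition 4.2 applies to the fourth construction at all these points. The $y_h$ are then distinct. Let $Q\ge1/\eta$ be a common denominator for them, and put $\Lambda=\{Qy_h\}$.

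We apply the fourth construction to $v_b$ and pair its result with an anchor at $1/Q$. This gives a register whose possible values are exactly the elements of $\Lambda$. It uses $b+O(1)$ vertices, with an absolute hidden constant.

*Output.* We encode the operations in their order. Last, we append an anchor at 1 and also join it, with length 1, to the first vertex of the output register. That vertex has a real position $x\in[-\eta,\eta]$, so this edge is satisfied if and only if $x=0$.

The fans can be realized independently of each other. By induction and Proposition 4.2(a), every choice for them extends to all vertices but the last, and every extension gives each register its correct value. So the instance is realizable exactly when the output can be zero. By Proposition 4.2(b) and the description of the fans, it is a regular DDGP instance: its fully-referenced vertices are the anchors, and these refer to the frame.

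*Higher dimensions.* Let $K\ge3$. View the plane as the span of the first two vectors of the standard basis $\mathbf e_1,\dots,\mathbf e_K$. For each vertex $v$ outside the frame, choose a reference $\pi(v)$, its *pivot*:

- for an anchor, the first frame vertex;
- for a fan vertex $v_j$ with $j\ge1$, the center of the fan;
- for a result or a tether, either reference.

The vertices $v_1,\dots,v_{b-1}$ of a fan are never pivots. Each pivot $u$ receives $K-2$ *shadows* $u^{(3)},\dots,u^{(K)}$, where $u^{(j)}$ is meant to lie at $x_u+\mathbf e_j$. The frame and the shadows of its first vertex come first in the order. They form a clique with the lengths of the intended $K$-simplex, which we assume to be in its intended position. Every other shadow is inserted just after its vertex.

We add the following edges.

- Each original vertex $v$ outside the frame is joined to every $\pi(v)^{(j)}$, with squared length $d_{v\pi(v)}^2+1$.
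- Each shadow $u^{(j)}$ outside the first clique is joined to $u$, with squared length 1, and to all references of $u$. The squared length is $d_{uw}^2+1$ for an original reference $w$, and $d_{u\pi(u)}^2+\|\mathbf e_j-\mathbf e_l\|^2$ for $\pi(u)^{(l)}$.

Every planar realization extends to this graph by putting the shadows at their intended positions.

Conversely, we show by induction that every realization of an initial segment is of this form. For an original vertex $v$, the equations

$$
\|x_v-x_{\pi(v)}-\mathbf e_j\|^2=\|x_v-x_{\pi(v)}\|^2+1,\qquad 3\le j\le K,
$$

force $x_v$ into the plane. Now consider a shadow $u^{(j)}$. The pivot $u$ is an anchor, a result or the last vertex of a fan. In each case, $u$ and its original references affinely span the plane. Together with the shadows of $\pi(u)$, they span $\mathbb R^K$. So $x_u+\mathbf e_j$ is the only possible position of $u^{(j)}$.

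As the base of an original vertex, take its planar base together with the shadows of its pivot. As the base of $u^{(j)}$, take that of $u$. The induction shows that these bases are affinely independent and that the instance is regular. No vertex has more than $K+2$ references. Only $O(s+g+1)$ vertices are pivots, with a hidden constant independent of $b$, which gives the bound on the number of vertices.

Finally, all squared lengths are bounded rationals whose denominators divide a fixed multiple of $H^2$. Multiplying all lengths by a suitable integer of size $O(H)$ makes their squares integers of size $O(H^2)$. ∎

### 4.4. The lower bound

**Theorem 4.1.** *Fix $K\ge2$, positive integers $q,D$ and $\delta>0$. Let $\varphi$ be a $q$-CNF formula on $N$ variables, each occurring in at most $D$ clauses. One can compute in polynomial time a regular DDGP instance that is realizable if and only if $\varphi$ is satisfiable. It has at most $(1+\delta)N+O(1)$ vertices, at most $K+2$ references per vertex, and integer squared lengths bounded by $N^{O(1)}$.*

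*Proof.* Choose $b$ with $c_K(3q+2)/b\le\delta/2$, and take the set $\Lambda$ of Proposition 4.3. Apply Proposition 3.1 and then Proposition 4.3. The number of vertices is at most

$$
N+c_K(3q+2)N/b+o(N)\le(1+\delta/2)N+o(N).\qquad\blacksquare
$$

We now use the sparsification lemma [11], in the following form [10]. For every $q$ and $\delta>0$ there is a constant $D$ such that any $q$-CNF formula on $N$ variables can be rewritten, in time $2^{\delta N}N^{O(1)}$, as a disjunction of at most $2^{\delta N}$ $q$-CNF formulas on the same variables. In each of these formulas, every variable occurs in at most $D$ clauses.

**Theorem 4.2.** *Let $K\ge2$ and $0<\varepsilon<1$. Under SETH, no algorithm decides the DDGP with integer squared lengths at most $W$ in time $(2-\varepsilon)^n(nW)^{O(1)}$. This holds even for regular instances with at most $K+2$ references per vertex.*

*Proof.* Suppose that such an algorithm exists. Write $2-\varepsilon=2^{1-\gamma}$ and set $\delta=\gamma/4$. Given a $q$-CNF formula, sparsify it, apply Theorem 4.1 to each resulting formula, and run the algorithm on each instance. The total time is

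$$
2^{\delta N}\,2^{(1-\gamma)(1+\delta)N}N^{O(1)}\le2^{(1-\gamma/2)N}N^{O(1)}.
$$

Since $\gamma$ does not depend on $q$, this contradicts SETH. ∎

The bound of Proposition 2.1 is consequently tight for every proportion of partially-referenced vertices.

**Corollary 4.1.** *Let $K\ge2$, $0<\alpha\le1$ and $0<\varepsilon<1$. Under SETH, regular instances with $\Delta(\sigma)\le\alpha n$ and integer squared lengths at most $W$ cannot be decided in time $(2-\varepsilon)^{\alpha n}(nW)^{O(1)}$.*

*Proof.* Take an instance of Theorem 4.1 with $n_0$ vertices, and append copies of an anchor until it has $n=\lceil n_0/\alpha\rceil$ vertices. Regularity and realizability are unchanged, and $\Delta(\sigma)\le n_0\le\alpha n\le n_0+1$. The proof of Theorem 4.2 now applies. ∎

## 5. Speeding up the enumeration for tree-like instances

We detach a small part of the graph, list its shapes once, and store them in a search structure. Each realization of the rest of the graph is then completed by a query, which is much faster than running through the list.

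### 5.1. Detaching a tail

**Proposition 5.1.** *Consider a tree-like instance and an integer $m\ge1$ with $(K+1)m\le n-K$. One can find in polynomial time a base $F$ and a set $T$ of non-initial vertices, disjoint from $F$, such that*

- *$m\le|T|\le(K+2)m$;*
- *$B_v\subseteq F\cup T$ for all $v\in T$;*
- *$B_v\cap T=\emptyset$ for all non-initial $v\notin T$.*

*Proof.* Define the parent $p(v)$ of a non-initial vertex as the last vertex of $B_v$. This gives a tree rooted at the last vertex of the initial clique.

If $p(v)$ is the root, then $B_v$ is the initial clique. Otherwise, the other vertices of $B_v$ precede $p(v)$ and are joined to it by discretization edges, so

$$
B_v\subseteq B_{p(v)}\cup\{p(v)\}. \tag{5.1}
$$

Hence the children of a vertex use at most $K+1$ different bases. By induction, $B_v$ contains only initial vertices and proper ancestors of $v$.

Let $u$ be the last vertex with at least $(K+1)m$ proper descendants. The subtree of each child of $u$ has at most $(K+1)m$ vertices. For some base $F$, the subtrees of the children with base $F$ contain at least $m$ vertices in total. Add these subtrees to $T$ one at a time until $|T|\ge m$.

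The first property is immediate, and the second follows from (5.1). The third holds because $T$ is closed under taking descendants. Finally, $F$ contains no proper descendant of $u$, so it is disjoint from $T$. ∎

### 5.2. A search structure for many inequalities

By a *cone* in $\mathbb R^k$ we mean the set of combinations, with strictly positive coefficients, of some linearly independent vectors. The empty family gives the cone $\{0\}$. The sign of a real number is $-$, $0$ or $+$.

The next statement is a form of the cutting lemma. We include Clarkson's argument [4], because we need it for repeated and degenerate data.

**Proposition 5.2.** *For all integers $k,r\ge2$ there is a constant $\kappa$ with the following property. Given a list of $N\ge1$ linear forms on $\mathbb R^k$, one can compute in polynomial time at most $\kappa$ cones covering $\mathbb R^k$, such that on each cone all but at most $N/r$ of the forms have constant sign.*

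*Proof.* Draw $s$ forms independently and uniformly from the list, and add the $k$ coordinate forms. Whenever $k-1$ of these $s+k$ forms are independent, take a nonzero vector of their common kernel, determined by those forms, and its opposite. Call these vectors *generators*.

A form *splits* a set of generators if it is positive on one and negative on another. A form that does not split an independent set has constant sign on its cone. Keep the cones of all independent sets of generators that are split by none of the $s+k$ forms.

These cones cover $\mathbb R^k$. Indeed, given $\alpha\in\mathbb R^k$, consider the vectors at which each of the $s+k$ forms is zero or has the same sign as at $\alpha$. They form a closed polyhedral cone containing $\alpha$. It contains no line, because of the coordinate forms, and its extreme rays are spanned by generators. By Carathéodory's theorem, $\alpha$ is a positive combination of independent generators of these rays. None of the $s+k$ forms splits this set.

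A set of at most $k$ generators can be specified, by indices of forms and by signs, in at most $\kappa=(2(s+k)^{k-1}+1)^k$ ways. Fix a specification, and condition on the fewer than $k^2$ draws that it involves. If the resulting set is split by more than $N/r$ forms of the list, then it is kept with probability at most $(1-1/r)^{s-k^2}$.

For $s$ large enough in terms of $k$ and $r$, we have $\kappa(1-1/r)^{s-k^2}<1$. So for some draw, every kept set is split by at most $N/r$ forms. We find one by trying all $N^s$ draws. ∎

**Proposition 5.3.** *Fix integers $k\ge2$ and $c'\ge1$. There is a constant $C\ge1$ with the following property. Let $t\ge1$ and $M\le c't$. Let $\mathcal Y$ be a list of at most $2^t$ items, each item $y$ having vectors $\beta_1(y),\dots,\beta_M(y)\in\mathbb R^k$. After a preprocessing in time $O(2^{Ct})$, one can, for any query $\alpha_1,\dots,\alpha_M\in\mathbb R^k$, count the items satisfying*

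$$
\langle\alpha_j,\beta_j(y)\rangle\ge0\qquad(1\le j\le M), \tag{5.2}
$$

*and return one if it exists, in time $O(t\,2^{t/2})$.*

*Proof.* Choose $\lambda\in(0,1]$ with $(1+\lambda)^{c'}\le2^{1/4}$, and then an integer $r\ge(1+1/\lambda)^4$.

We build a tree whose nodes are pairs $(\mathcal Z,j)$ with $\mathcal Z\subseteq\mathcal Y$. Such a node is in charge of the items of $\mathcal Z$ and of the inequalities $j,\dots,M$. The root is $(\mathcal Y,1)$. If $\mathcal Z=\emptyset$ or $j=M+1$, the node is a leaf, and it stores $|\mathcal Z|$ and one item if there is any.

Otherwise, apply Proposition 5.2 to the forms $\langle\cdot,\beta_j(y)\rangle$, $y\in\mathcal Z$. For each cone $\tau$, create two children:

- $(\mathcal Z_\tau^+,j+1)$, containing the items whose form has constant sign $0$ or $+$ on $\tau$;
- $(\mathcal Z_\tau^\times,j)$, containing the items whose form does not have constant sign on $\tau$.

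The remaining items violate inequality $j$ whenever $\alpha_j\in\tau$. To answer a query at this node, find one cone containing $\alpha_j$, which takes constant time, and combine the answers of its two children. This is correct by induction.

Since $|\mathcal Z_\tau^\times|\le|\mathcal Z|/r$, a path from the root has at most $h=\lfloor t/\log_2r\rfloor+1$ moves of kind $\times$. It also has at most $M$ moves of kind $+$. The tree therefore has at most $(2\kappa)^{h+M+1}=2^{O(t)}$ nodes, and each is built in time $2^{O(t)}$. This gives the constant $C$.

The nodes visited by a query correspond to distinct words on $\{+,\times\}$, of length at most $h+M$ and with at most $h$ letters $\times$. For each length $l$, their number is at most

$$
\sum_{j\le h}\binom lj\le\lambda^{-h}(1+\lambda)^l.
$$

The total is thus at most

$$
(h+M+1)(1+1/\lambda)^h(1+\lambda)^M\le(h+M+1)\,(r2^t)^{1/4}\,2^{t/4}=O(t\,2^{t/2}).\qquad\blacksquare
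$$

### 5.3. The complete algorithm

In a tree-like instance, all distances inside a base are given. We first check that they are those of $K$ affinely independent points. If this fails for some base, the promise of Definition 1.1 implies that there is no realization. Otherwise we run Algorithm 1.

```
input  : A tree-like instance and an integer m
output : The number of realizations extending a fixed
         realization of the initial clique
1  (F, T) ← the base and the set given by Proposition 5.1;
2  fix a realization y° of F;
3  Y ← all realizations of G[F ∪ T] extending y°, listed by BP;
4  build the structure of Proposition 5.3 on Y;
5  count ← 0;
6  for each realization x of G − T listed by BP do
7      move x by an isometry so that it agrees with y° on F;
8      count ← count + number of y ∈ Y compatible with x;  // one query
9  return count;
```
**Algorithm 1:** Branch-and-prune with a precomputed tail.

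**Theorem 5.1.** *For all integers $K\ge1$ and $c\ge0$ there is an $\varepsilon>0$ such that the following holds. Consider tree-like instances with any number of exact pruning edges, in which each vertex is incident to at most $c$ interval edges. In $O((2-\varepsilon)^n)$ real operations, one can count the realizations extending a fixed realization of the initial clique, and return one if it exists.*

*Proof.* Let $t=|T|$. By Proposition 5.1, both $G-T$ and $G[F\cup T]$ are tree-like instances, the second with initial clique $F$. So $\mathcal Y$ has at most $2^t$ elements, and BP lists the realizations of $G-T$ in time $O^*(2^{n-t})$.

After step 7, the extensions of $x$ to $G$ correspond bijectively to the $y\in\mathcal Y$ that satisfy the edges between $T$ and $V\setminus T$. For $v\in T$, all exact edges from $v$ to $V\setminus T$ are satisfied if and only if

$$
-\sum_u\big(\|y_v-x_u\|^2-d_{uv}^2\big)^2\ge0,
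$$

where $u$ ranges over their other endpoints. An interval edge gives the two inequalities

$$
\|y_v-x_u\|^2-\underline d_{uv}^{\,2}\ge0,\qquad \overline d_{uv}^{\,2}-\|y_v-x_u\|^2\ge0.
$$

There are at most $(2c+1)t$ inequalities in total. Each left-hand side is a polynomial of degree at most 4 in a single point $y_v$, and its coefficients are computed from $x$ in polynomial time. The system thus has the form (5.2) with $k=\binom{K+4}4$, where $\beta_j(y)$ lists the monomials and $\alpha_j$ lists the coefficients.

Let $C$ be the constant of Proposition 5.3 for this $k$ and for $c'=2c+1$. Take $m=\lfloor n/(2C(K+2))\rfloor$, which satisfies the hypotheses of Proposition 5.1 for large $n$. Then $m\le t\le n/(2C)$, and the running time is

$$
O^*\big(2^{Ct}+2^{n-t}\,2^{t/2}\big)\le O^*\big(2^{n/2}+2^{n-m/2}\big).
$$

This is $O((2-\varepsilon)^n)$ for some $\varepsilon>0$ depending only on $K$ and $c$. A query with a positive count also returns an item, and hence a realization. ∎

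**Corollary 5.1.** *For every fixed $K$, the DMDGP can be solved in $O((2-\varepsilon_K)^n)$ real operations for some $\varepsilon_K>0$. The same holds for realizing an arbitrary connected graph on the line.*

*Proof.* These instances are tree-like, as observed in Section 2.2. Apply Theorem 5.1 with $c=0$. ∎

In particular, in the real model, the hypothesis $K\ge2$ of Theorem 4.2 cannot be dropped.

## 6. Conclusions

MIN REVORDER minimizes a quantity suggested by the behavior of one algorithm. We have shown that, in dimension at least two and under SETH, this quantity is the worst-case exponent of the problem itself on regular instances. No other method can pay a constant factor smaller than 2 per partially-referenced vertex.

For molecular orders, and more generally for tree-like instances, the bound $2^n$ can always be improved exponentially. The choice of an order therefore matters in two ways: through the number of references of each vertex, and through the adjacencies among those references.

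Both results have limits. The saving in Theorem 5.1 is very small and the algorithm uses exponential memory, so we make no claim about its practical speed. The instances of Theorem 4.1 rely on exact algebraic relations among the lengths, and they say nothing about generic data or about realizations within a tolerance. Finally, one class lies between our two theorems: instances whose bases are cliques that may contain pruning edges. Whether it admits a base smaller than 2 remains open.
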